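# Tight Bounds for Circumferential Coverage with Straight and Hinged Partition Bars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circumferential coverage control shares the workload of an annulus among $N$ agents by straight bars normal to the inner boundary. This note determines how much cost can be saved by tilting the bars or giving each of them $k$ hinges. We consider the quadratic cost, a positive continuous density, a smooth annulus swept by the normals of a convex hole, and bars that may overlap but not cross. For constant density and $N\to\infty$, tilting gains a factor of at most $9/4$, and this constant is sharp. With one hinge, the cost stays above an explicit positive floor for all $N$. The floor is attained in the limit on round annuli of constant density. Two hinges give the optimal order $1/N$. For fixed $k\ge2$ and $N\to\infty$, the relative excess over the best unrestricted equal-workload partition lies between two positive multiples of $1/k$.

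**Keywords:** Coverage control, multi-agent systems, workload partition, lower bounds.

## I. Introduction

A team of mobile agents often monitors a region by giving each member one subregion. A useful partition distributes the workload evenly, keeps events close to their agents, and has boundaries that are easy to store and move. These aims compete with each other.

Voronoi partitions address the distance to events [1], and their weighted versions also balance the workload [2], [3]. Partition bars offer a simpler description, since each agent maintains a single cut. Zhai, Fan and Zhang [4] rotate straight bars about a common point and search for the best partition of that form. Zhai [5] dispenses with the common point by sliding normal bars along a convex inner boundary. Curved bars have been obtained by conformal mapping [6].

Without a restriction on the boundaries, the benchmark is the honeycomb. Its optimality is Fejes Tóth's theorem on sums of moments [7], [8], and stability versions appear in [9], [10]. Quattrocchi [11] shows that equal workloads do not change the limit for uniform densities on bi-Lipschitz images of a disk. Polygonal cuts with few turns have been studied for sweeping polygons [12] and bisecting measures [13].

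However, these works do not compare bar partitions with that benchmark. It is therefore unclear how much of the cost in [5] comes from the direction of the bars, how much from their straightness, and how much from using bars of bounded complexity at all. This note separates the three effects. In the setting of Section II, its contributions are the following.

1. For constant density, normal bars are asymptotically within a factor $9/4$ of the best straight bars. No smaller factor holds for all regions (Theorem 1).
2. Bars with one hinge have a positive cost floor for every $N$. The floor is asymptotically exact on round annuli of constant density (Theorem 2).
3. Bars with $k\ge2$ hinges achieve cost of order $1/N$, with an asymptotic relative excess of exact order $1/k$ (Theorem 3). In particular, no bounded number of hinges is asymptotically optimal.

Section II states the problem, and Section III contains the proofs. Section IV evaluates the bounds on an example, and Section V concludes.

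*Notation:* $\|\cdot\|$ is the Euclidean norm, $|A|$ is area, and $[x_1,\dots,x_j]$ is the polygonal arc through the listed points. Sets of zero area are ignored in partitions. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

Let the inner boundary $l_{\rm in}$ be a smooth closed convex curve $\gamma(s)$ of length $\ell$, parametrized by arc length. Write $\nu(s)$ for its unit tangent, $\mathbf n(s)$ for its outward unit normal and $\kappa(s)\ge0$ for its curvature. The coverage region is

$$\Omega=\{\Phi(s,y):0\le y\le L(s)\},\qquad \Phi(s,y)=\gamma(s)+y\,\mathbf n(s),\tag{1}$$

where $L$ is smooth, positive and $\ell$-periodic. Thus each normal crosses the outer boundary $l_{\rm out}$ once. We assume this in place of the star-shapedness in [5], so that every normal bar is a single segment. The area element is $(1+\kappa y)\,ds\,dy$. Put

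$$d_{\rm in}(q)=\operatorname{dist}(q,l_{\rm in}),\qquad d(q)=\operatorname{dist}(q,\partial\Omega).$$

The workload density $\rho$ is continuous, with $0<\underline\rho\le\rho\le\bar\rho$ and $M=\int_\Omega\rho$.

A *bar* is a simple polygonal arc from a *foot* on $l_{\rm in}$ to a *tip* on $l_{\rm out}$ that otherwise lies in the interior of $\Omega$. Its inner vertices are its *hinges*. Unroll $\Omega$ by letting $s$ range over $\mathbb R$. A lifted bar then divides the resulting strip into a left and a right part.

A *bar partition* for $N\ge2$ agents is a sequence of lifted bars $\xi_1,\dots,\xi_{N+1}$ with increasing left parts, where $\xi_{N+1}$ is $\xi_1$ shifted by one turn. The subregion $\Omega_i$ lies between $\xi_i$ and $\xi_{i+1}$. Bars may touch or overlap, but they cannot cross. The partition is *balanced* if every workload $m_i=\int_{\Omega_i}\rho$ equals $M/N$.

We use the performance index of [5] with quadratic service cost,

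$$J=\sum_{i=1}^N\int_{\Omega_i}\|q-p_i\|^2\rho(q)\,dq,\qquad p_i\in\mathbb R^2.\tag{2}$$

The best positions $p_i$ are the centroids. Three quantities will be compared.

- $J_N^\perp$ is the cost of an arbitrary balanced partition by normal bars, with agents at the centroids. The algorithm of [5] seeks such a configuration.
- $J_N^k$ is the infimum of $J$ over balanced partitions by bars with at most $k$ hinges each.
- $J_N^*$ is the infimum of $J$ over all balanced measurable partitions.

Clearly $J_N^\perp\ge J_N^0\ge J_N^1\ge\dots\ge J_N^*$.

A *track* is a one-parameter family of bars that goes once around $\Omega$, with increasing left parts and continuously growing swept area. It yields a balanced partition for every $N$: place a bar whenever the swept workload reaches a multiple of $M/N$.

## III. Technical Analysis

### A. Key lemmas

A *fan with apex $v$* is a set

$$F=\{v+rz(\varphi):0\le r\le1,\ \varphi_0\le\varphi\le\varphi_1\},\qquad z(\varphi)=R(\varphi)(\cos\varphi,\sin\varphi),$$

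with $R$ continuous and positive and $\varphi_1-\varphi_0<2\pi$. A triangle is a fan about each of its vertices.

**Lemma 1.** *For every fan $F$ with apex $v$ and every point $p$,*

$$\int_F\|q-p\|^2dq\ge\frac19\int_F\|q-v\|^2dq.\tag{3}$$

*Suppose that $\rho$ is constant and that a track consists of finitely many moves, each sweeping a fan $F$ in angular order about its apex $v_F$. With agents at the centroids, its balanced partitions satisfy*

$$\lim_{N\to\infty}J=\frac\rho9\sum_F\int_F\|q-v_F\|^2dq.\tag{4}$$

*Proof.* For a uniformly distributed point of $F$, the variables $r$ and $z$ are independent, and $r$ has density $2r$. Hence $\mathbb Er=2/3$, $\mathbb Er^2=1/2$, and

$$\min_p\mathbb E\|q-p\|^2=\tfrac12\mathbb E\|z\|^2-\tfrac49\|\mathbb Ez\|^2=\tfrac19\mathbb E\|q-v\|^2+\tfrac49\mathbb E\|z-\mathbb Ez\|^2.$$

This proves (3). On the track, a bounded number of subregions meet more than one fan, and they cost $O(1/N)$. The others are subfans of opening $O(1/N)$. For these the last term tends to zero uniformly, which gives (4). ∎

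A *block* is a union of consecutive subregions. It is bounded by just two bars, however many subregions it contains.

**Lemma 2.** *Let $B$ be a block and $P$ a compact polygonal region in the interior of $\Omega$. Then $B\cap P$ can be divided into triangles, each vertex of which lies on $\partial P$ or is a hinge of one of the two bars bounding $B$.*

*Proof.* Since the bars do not cross, their parts in $P$ together with $\partial P$ form a plane straight-line graph with vertices of the stated kinds. Add non-crossing segments between vertices until the convex hull is triangulated. Each triangle lies inside or outside $B\cap P$. ∎

The next lemma is a stability form of Fejes Tóth's polygon inequality, in the spirit of [7]–[10]. We prove the version needed here. Let

$$G=\frac5{18\sqrt3}$$

be the second moment of the regular hexagon of unit area about its center. For a convex $n$-gon $V$ and a point $p$, define

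$$I=\int_V\|q-p\|^2dq,\qquad e(V,p)=I-2G|V|+G+\frac{G^2}{20}(n-6).$$

Call $(V,p)$ *good* if $V$ is a hexagon whose vertices are within $1/100$ of the corresponding vertices of some regular unit-area hexagon centered at $p$. Otherwise call it *bad*. A good hexagon has sides in $[0.6,0.65]$, angles in $[116^\circ,124^\circ]$ and area in $[1/2,2]$. It contains the disk of radius $1/2$ about $p$.

**Lemma 3.** *Always $e(V,p)\ge0$. For a bad pair, $e(V,p)\ge c(|V|+n)$.*

*Proof.* Put $g(\theta)=3\sin\theta/(2+\cos\theta)$ and $\beta_n=ng(2\pi/n)$. We first show that $I\ge|V|^2/\beta_n$, with equality only for a regular polygon centered at $p$.

We may take $p$ to be the centroid, which is the unique minimizer of $I$. Join it to the vertices. A resulting triangle with area $A$, side vectors $u,v$ and angle $\theta$ at $p$ has moment

$$\frac A6\left(\|u\|^2+\|v\|^2+u\cdot v\right)\ge\frac{A^2}{g(\theta)},$$

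with equality only if $\|u\|=\|v\|$. Moreover,

$$g''(\theta)=\frac{6\sin\theta(\cos\theta-1)}{(2+\cos\theta)^3}<0\quad\text{on }(0,\pi).$$

The Cauchy–Schwarz and Jensen inequalities give the assertion.

Since $\beta_6=1/G$, we have the identity

$$e=\Big(I-\frac{|V|^2}{\beta_n}\Big)+\frac{(|V|-G\beta_n)^2}{\beta_n}+G^2\Big(\beta_6+\frac{n-6}{20}-\beta_n\Big).$$

Here $\beta_3<5.2$, $\beta_4=6$, $\beta_5<6.18$, $\beta_6=6.2353\ldots$ and $\beta_n<2\pi$. The last bracket is therefore at least $|n-6|/500$. It follows that $e\ge0$, that $e\ge cn$ if $n\ne6$, and that $e\ge c|V|$ if $|V|\ge3$.

It remains to exclude a sequence of bad hexagons with $e\to0$. Along such a sequence, $|V|\to1$ and $I\to G$. Let $x\in V$ be farthest from $p$, at distance $D$. Integration over $x+(V-x)/4$ gives $I\ge|V|D^2/64$, so $D$ is bounded. After translating $p$ to the origin, the vertices converge along a subsequence. The limit has at most six sides, area $1$ and moment $G$, so it is a centered regular hexagon. The pairs are then eventually good, a contradiction. ∎

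The following lemma is the main step toward the $1/k$ lower bound. A block of $\mu$ hexagons has at least on the order of $\sqrt\mu$ corners, whereas its two bars supply only $2k$ hinges. Each missing hinge will be charged a fixed cost.

**Lemma 4.** *Let $Q$ be a closed square in the interior of $\Omega$. Let the $p_i$ be distinct, and let $n_Q$ of their Voronoi cells meet $Q$ in positive area. For every measurable partition,*

$$X:=\sum_i\int_{\Omega_i\cap Q}\|q-p_i\|^2dq-2G|Q|+Gn_Q\ge0.$$

*For a partition by bars with at most $k$ hinges and every integer $\mu\ge1$,*

$$\frac{|Q|}{\sqrt\mu}\le C_0\Big(X+k\Big\lceil\frac{n_Q}\mu\Big\rceil+\sqrt{|Q|}\Big),\tag{5}$$

*where $C_0\ge1$ is an absolute constant.*

*Proof.* **Step 1: two sources of excess cost.** Let $V_j$ be these Voronoi cells, intersected with $Q$. They form a plane graph whose vertices have degree at least three, except possibly the four corners of $Q$. By Euler's formula there are at most $3n_Q+1$ edges. At least four edges lie on $\partial Q$, so the cells have at most $6n_Q$ sides in total.

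Let $i(q)$ be the index with $q\in\Omega_{i(q)}$. Then

$$X\ge\sum_je(V_j,p_j)+Y,\qquad Y=\int_Q\Big(\|q-p_{i(q)}\|^2-\min_j\|q-p_j\|^2\Big)dq.$$

Lemma 3 gives $X\ge Y\ge0$. It also shows that the total area and the total number of vertices of the bad cells are at most $CX$.

**Step 2: counting corners.** Split $\{1,\dots,N\}$ into $\lceil n_Q/\mu\rceil$ intervals, each containing at most $\mu$ of the $n_Q$ indices above. Give each interval its own color, and color the corresponding block and Voronoi cells accordingly. Let $Z$ be the set of hinges of the bars that separate these blocks. Then $\#Z\le k\lceil n_Q/\mu\rceil$.

Call a side of a good cell *exposed* unless it is shared with a good cell of the same color. The union $U$ of the good cells of one color has area at most $2\mu$. By the isoperimetric inequality, its perimeter is at least $|U|/\sqrt\mu$. Since good sides are shorter than $1$, there are at least $(|Q|-CX)/\sqrt\mu$ exposed sides.

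Choose one endpoint of each. A point is a vertex of at most three good cells, so it is chosen at most six times. At most $CX$ chosen points are vertices of bad cells. At most $C\sqrt{|Q|}$ are within $1/4$ of $\partial Q$, by comparing the areas of their good cells with that of a boundary strip.

Call the remaining chosen points *junctions*. Exactly three cells meet at a junction. They are all good, and they do not all have the same color. We have shown that

$$|Q|/\sqrt\mu\le C\big(X+\sqrt{|Q|}+\#\{\text{junctions}\}\big).\tag{6}$$

The open disks of radius $1/4$ about the junctions are disjoint, and each is cut into three sectors by its cells. It suffices to prove that such a disk $D$ contributes at least $c$ to $Y$ if it misses $Z$. There are then at most $\#Z+CX$ junctions, and (6) gives (5).

**Step 3: a corner without a hinge.** Put the junction at the origin. One of its cells, say $V_1$, differs in color from both others. Let $B$ be the block of that color. Let $E\subset D$ consist of the points that are not served by their nearest agent. Then

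$$(B\,\triangle\,V_1)\cap D\subset E.$$

Let $\omega$ be the unit vector bisecting the angle of $V_1$. The function $\psi(q)=0.4\|q\|-q\cdot\omega$ is $1.4$-Lipschitz. It is nonpositive on $V_1$, because $\cos62^\circ>0.4$.

Let $P\subset D$ be a centered square of inradius $r=1/6$. By Lemma 2, $B\cap P$ has a triangulation with all vertices on $\partial P$. Put $S=V_1\cap\{\|q\|\le r/10\}$.

A triangle $T$ that meets $S$ has a vertex $x$ with $x\cdot\omega\le r/10$. Since $\|x\|\ge r$, we get $\psi(x)\ge0.3r$. The smaller triangle $x+(T-x)/15$ lies within $r/5$ of $x$, so $\psi>0$ on it. It is therefore contained in $B\setminus V_1$, and $|T|\le225|T\cap E|$. Summing over these triangles gives

$$|S|\le|S\setminus B|+225|E|\le226|E|.$$

Thus $|E|\ge c$. For a sufficiently small absolute constant $\tau>0$, at least half of $E$ is at distance at least $\tau$ from the boundary of its Voronoi cell.

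Let $q\in V_j$ be such a point, and put $i=i(q)\ne j$. Since $V_j$ is good, $\|p_i-p_j\|\ge1$. If $H$ is the perpendicular bisector of $p_i$ and $p_j$, then

$$\|q-p_i\|^2-\|q-p_j\|^2=2\|p_i-p_j\|\operatorname{dist}(q,H)\ge2\tau.$$

Hence $D$ contributes at least $\tau|E|$ to $Y$. ∎

### B. Design of hinged partition bars

We use the back-and-forth pattern familiar from coverage path planning [14]. Divide $\Omega$ by normals into an even number of *columns*, each over an interval $[s,s+\delta]$. In one column write

$$v(y)=\Phi(s,y),\qquad u(y)=\Phi(s+\delta,y).$$

Let $[a,b]$ and $[a',b']$ be the normal bars at $s$ and $s+\delta$, with feet $a,a'$. Put $y_0=\Lambda\delta$ and $y_1=L(s)-\Lambda\delta$, where $\Lambda$ is a constant. An *outward pass* has three stages.

1. Fix a hinge at $v(y_0)$ and slide the foot along $l_{\rm in}$ from $a$ to $a'$. Then raise a second hinge from $a'$ to $u(y_0)$.
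2. Use the bars $[a',u(y),v(y),b]$, with $y$ increasing from $y_0$ to $y_1$.
3. Raise the hinge $v(y_1)$ to $b$. Then slide the tip along $l_{\rm out}$ from $b$ to $b'$.

An *inward pass* exchanges the roles of the two boundaries. Use outward and inward passes in alternate columns.

**Lemma 5.** *For a suitable $\Lambda=\Lambda(\Omega)$ and all small $\delta$, these passes form a track with at most two hinges. Moreover, $J_N^2=O(1/N)$, with a constant depending on $\Omega$ and $\rho$.*

*Proof.* Take Cartesian coordinates with $[a,b]$ vertical. By (1), the boundary arcs of the column are graphs over intervals of length $O(\delta)$, with slopes bounded independently of $\delta$. For large $\Lambda$, every segment from a hinge at height $y_0$ or $y_1$ to the adjacent arc is steeper than that arc. It therefore meets the arc only at its endpoint. Thus stages 1 and 3 sweep fans of diameter $O(\delta)$, and stage 2 sweeps the quadrilateral between them.

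Stage 2 sweeps area at a rate of at least $\delta/2$ per unit of $y$, and each pass starts next to where the previous one ends. Consequently, a set of area $O(\delta^2)$ swept during one parameter interval has diameter $O(\delta)$. Choose $\delta$ of order $N^{-1/2}$. Every balanced subregion then has diameter $O(N^{-1/2})$. ∎

**Remark 1.** The balancing law of [4], [5] can be run on this track. Label the bars by swept area $\sigma_i$ and set

$$\dot\sigma_i=\kappa_s(m_i-m_{i-1}),\qquad \kappa_s>0.$$

Almost everywhere in time, $\dot m_i=w_{i+1}\dot\sigma_{i+1}-w_i\dot\sigma_i$ with $w_i\in[\underline\rho,\bar\rho]$. Hence $\min_i m_i$ does not decrease, and the bars keep their order. The Lyapunov function $W=\frac12\sum_i(m_i-M/N)^2$ of those papers satisfies

$$\dot W=-\kappa_s\sum_iw_i(m_i-m_{i-1})^2\le-8\kappa_s\underline\rho\sin^2(\pi/N)\,W.$$

The partition therefore converges exponentially to a balanced one whose cost, with agents at the centroids, is $O(1/N)$. Unlike in [5], the agents must agree on the columns in advance.

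Additional hinges allow a bar to trace a finite piece of honeycomb. Denote the corners of a rectangle by SW, SE, NE and NW.

**Lemma 6.** *For every integer $K\ge1$ there is a rectangle $R$ of integer area $\mu$ with the following properties. It can be swept monotonically, with continuously growing area, from $[\mathrm{SE},\mathrm{SW},\mathrm{NW}]$ to $[\mathrm{SE},\mathrm{NE},\mathrm{NW}]$ by simple arcs joining SE to NW with at most $2K+4$ inner vertices. Cutting at integer areas gives pieces whose central second moments sum to at most $(G+C/K)\mu$.*

*Proof.* Take the tiling by regular unit-area hexagons with horizontal top and bottom sides, and let $h>1$ be their height. Place these sides at heights $h/4+h\mathbb Z$ and $3h/4+h\mathbb Z$ in alternate vertical stacks.

Intersect $K$ adjacent stacks with the band $0\le y\le Kh$. Each stack contains $K-1$ whole hexagons and a fragment at each end. At the top of the band, the fragments of two adjacent stacks have heights $h/4$ and $3h/4$. By symmetry their areas sum to $1$. The same holds at the bottom.

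Complete the figure to a rectangle by two margins, whose outer sides lie at distances between $1$ and $2$ from the stacks. Choose the left margin so that its area plus that of the first top fragment is an integer. Choose the right margin so that the total area $\mu$ is an integer. Both choices are possible because $Kh>1$, and $K^2\le\mu\le K^2+CK$.

Treat the margins as stacks. Sweep the stacks from left to right with a horizontal segment, alternately upward and downward, beginning upward. The corresponding arc runs from SE along the bottom, up one side of the current stack, across the segment, up the other side, and along the top to NW. It takes the right side first during an upward sweep and the left side first during a downward sweep. Delete any doubly traversed segment.

The vertices on the sides of all stacks occur at the same $2K$ heights. The arc therefore has at most $2K+4$ inner vertices.

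By the choice of the margins, the cuts reproduce all $K(K-1)$ whole hexagons. The other $O(K)$ pieces have bounded diameter, since the stacks have widths between $1/2$ and $3$ and the directions alternate. The total moment is at most $G\mu+CK$. ∎

### C. Bounds on the coverage cost

**Theorem 1 (straight bars).** *For every region (1), as $N\to\infty$,*

$$J_N^0\ge\frac{\underline\rho}9\int_\Omega d_{\rm in}^2-O(N^{-1/2}),\qquad J_N^\perp\le\frac{\bar\rho}4\int_\Omega d_{\rm in}^2+O(N^{-1}).\tag{7}$$

*For constant density, it follows that*

$$\limsup_{N\to\infty}J_N^\perp/J_N^0\le9/4.$$

*For every $\varepsilon>0$, there is a region (1) with a circular hole and a star-shaped outer boundary on which, for constant density, $\liminf_{N\to\infty}J_N^\perp/J_N^0\ge9/4-\varepsilon$.*

*Proof.* **Normal bars.** Each balanced subregion lies over an $s$-interval of length $O(1/N)$. Placing its agent at the midpoint of one of its bars can only increase the cost. The second bound in (7) now follows from $d_{\rm in}(\Phi(s,y))=y$ and

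$$\int_0^L(y-L/2)^2(1+\kappa y)\,dy=\frac{L^3}{12}+\frac{\kappa L^4}{24}\le\frac14\int_0^Ly^2(1+\kappa y)\,dy.$$

**Arbitrary straight bars.** We may take the $p_i$ to be the centroids, so all integrands below are bounded. Let $\alpha_i$ be the total length of the two boundary arcs of $\Omega_i$. These lengths sum to the length of $\partial\Omega$. Hence the subregions with $\alpha_i>N^{-1/2}$ number $O(\sqrt N)$ and have total area $O(N^{-1/2})$.

In each other subregion, replace both arcs by their chords. For large $N$ these chords are disjoint, and the bars do not cross. The result is therefore a triangle or a simple quadrilateral $\Gamma_i$. The replacement changes winding numbers only within two disks of radius $\alpha_i$, so $|\Gamma_i\triangle\Omega_i|\le2\pi\alpha_i^2$.

Triangulate $\Gamma_i$ using its own vertices. At most two of them are on $l_{\rm out}$, so every triangle has a vertex on $l_{\rm in}$. By (3),

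$$\int_{\Omega_i}\|q-p_i\|^2dq\ge\frac19\int_{\Omega_i}d_{\rm in}^2-O(\alpha_i^2).$$

Over these subregions, $\sum\alpha_i^2=O(N^{-1/2})$. This proves (7).

**Sharpness.** Let the hole be the unit disk and let $\rho=1$. Fix a small $w>0$ and $0<\delta\le w^2$ with $2\pi/\delta$ an integer. Choose $L(\theta)$ smooth, even, $\delta$-periodic and nonincreasing on $[0,\delta/2]$, with

$$L=w\ \text{ on }[0,(1-\delta)\delta/2],\qquad L(\delta/2)=\delta^2.$$

The outer boundary is star-shaped about the origin. Under a normal partition each radial segment is served by one agent, so

$$J_N^\perp\ge\int_0^{2\pi}\frac{L^3}{12}\,d\theta\ge\frac{2\pi(1-\delta)w^3}{12}.$$

Sweep the period $|\theta|\le\delta/2$ in three moves, starting from the normal at $-\delta/2$. First keep the tip fixed and slide the foot to angle $0$. Next keep the foot fixed and run the tip along $l_{\rm out}$ to angle $\delta/2$. Finally slide the foot to angle $\delta/2$. Repeat in every period.

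Since $(1+\delta^2)\cos(\delta/2)>1$, the radius increases strictly along each segment from foot to tip. In the first and third moves it stays below $1+\min L$ until the tip. In the second move, $|\theta|$ is nondecreasing along the segment, whereas $L$ is nonincreasing in $|\theta|$. All these segments are therefore bars, and each move sweeps a fan.

Every swept point $q$ is within $d_{\rm in}(q)+\delta$ of its apex. By (4),

$$\limsup_{N\to\infty}J_N^0\le\frac19\int_\Omega(d_{\rm in}+\delta)^2\le\frac{2\pi(1+w)(w+\delta)^3}{27}.$$

The quotient of the two bounds tends to $27/12=9/4$ as $w\to0$. ∎

**Theorem 2 (one hinge).** *For every $N$, every partition by bars with at most one hinge, balanced or not, and all agent positions,*

$$J\ge\frac{\underline\rho}9\int_\Omega d(q)^2dq.\tag{8}$$

*If $\Omega$ lies between concentric circles at distance $w$ and $\rho$ is constant, then*

$$\lim_{N\to\infty}J_N^1=\frac\rho9\int_\Omega d^2=\frac{Mw^2}{108}.$$

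*Proof.* Let $P$ be a compact polygonal region in the interior of $\Omega$ that contains $\{d\ge\varepsilon\}$. Triangulate each $\Omega_i\cap P$ by Lemma 2. Only two hinges are available, so each triangle has a vertex $v\in\partial P$. There $d(v)\le\varepsilon$, and thus $\|q-v\|\ge d(q)-\varepsilon$. By (3),

$$J\ge\frac{\underline\rho}9\int_\Omega\max(d-\varepsilon,0)^2.$$

Letting $\varepsilon\to0$ proves (8).

For the round annulus, divide $\Omega$ into columns of small angle $\delta$. Consider the column between normals $[a,b]$ and $[a',b']$, with midpoints $x$ and $x'$. We move a bar with one hinge $z$ across it.

1. Put $z$ on $[a,b]$ at distance $\delta$ from $a$, and slide the foot from $a$ to $a'$.
2. Slide $z$ along $[a,b]$ to $x$.
3. Keeping the foot $a'$ and the tip $b$, move $z$ to $x'$ as described below.
4. Slide $z$ along $[a',b']$ to distance $\delta$ from $b'$.
5. Slide the tip from $b$ to $b'$.

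These are bars for small $\delta$, because the inner arc deviates from its tangents by only $O(\delta^2)$ and the outer disk is convex. Moves 1 and 5 sweep fans of area $O(\delta^2)$. Moves 2 and 4 sweep triangles with apices $a'$ and $b$, respectively.

For move 3, let $o$ be the intersection of the diagonals of the convex quadrilateral $a'xbx'$. On either side of $[a',b]$, the angles $\alpha,\beta$ of the triangle $a'zb$ at $a'$ and $b$ are smooth coordinates for $z$. Both decrease along $[x,o]$ and increase along $[o,x']$.

Changing only $\alpha$ slides $z$ along the line through $z$ and $b$, and sweeps a triangle with apex $a'$. Changing only $\beta$ sweeps a triangle with apex $b$. Follow $[x,o]$ to within distance $\delta$ by a finite decreasing staircase in $(\alpha,\beta)$, until the triangle $a'zb$ has area at most $\delta^2$. Sweep that triangle by reducing $\alpha$ to zero. Perform the reverse procedure on the other side to reach $x'$.

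We obtain a track of finitely many fans. Apart from fans of total area $O(\delta)$ over all columns, each is a triangle with its apex on one boundary circle. It lies, up to distance $O(\delta)$, in the half of the column adjacent to that circle. On it, $\|q-v_F\|\le d(q)+O(\delta)$. By (4),

$$\limsup_{N\to\infty}J_N^1\le\frac\rho9\int_\Omega d^2+O(\delta).$$

Let $\delta\to0$, and note that $\int_\Omega d^2=|\Omega|w^2/12$. ∎

**Theorem 3 (two or more hinges).** *There are absolute constants $c,C>0$ such that, for every region (1) and every positive continuous density,*

$$\liminf_{N\to\infty}\frac{NJ_N^k}{M|\Omega|}\ge G+\frac ck\qquad(k\ge2),\tag{9}$$

$$\limsup_{N\to\infty}\frac{NJ_N^k}{M|\Omega|}\le G+\frac Ck\qquad(k\ge10).\tag{10}$$

*Moreover, $NJ_N^*\to GM|\Omega|$. Consequently, there is a constant $C_{\Omega,\rho}$ such that for every fixed $k\ge2$,*

$$\frac ck\le\liminf_{N\to\infty}\Big(\frac{J_N^k}{J_N^*}-1\Big)\le\limsup_{N\to\infty}\Big(\frac{J_N^k}{J_N^*}-1\Big)\le\frac{C_{\Omega,\rho}}k.\tag{11}$$

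*Proof.* **Lower bound.** It suffices to consider a sequence of balanced partitions with $N\to\infty$ and $NJ$ bounded. By continuity of $J$, we may assume that the positions are distinct.

Fix $\eta\in(0,1)$. Choose finitely many closed squares in the interior of $\Omega$, with disjoint interiors and total area at least $(1-\eta)|\Omega|$. Make them so small that $\rho\le(1+\eta)\rho_Q$ on each square $Q$, where $\rho_Q=\min_Q\rho$. Put

$$\lambda^2=\frac M{N\rho_Q},\qquad A=\frac{|Q|}{\lambda^2}.$$

We claim that

$$n_Q\le(1+\eta)A+o(N).\tag{12}$$

Fix $r>0$. For large $N$, every point of $Q$ is within $r$ of an agent, since otherwise $J$ would not tend to zero. The $n_Q$ agents thus lie within $r$ of $Q$. Their workloads total $n_QM/N$, of which at most $J/r^2$ lies farther than $2r$ from $Q$. Letting $N\to\infty$ and then $r\to0$ proves (12).

Dilate the plane by $1/\lambda$ and apply Lemma 4 with $\mu=\lceil(2C_0k)^2\rceil$. Set $\zeta=1/(2C_0\sqrt\mu)$, so that $k/\mu\le\zeta$ and $\zeta\ge c/k$. By (5) and (12),

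$$X\ge2\zeta A-\zeta n_Q-o(N)\ge(1-\eta)\zeta A-o(N).$$

The part of the original cost incurred in $Q$ is therefore at least

$$\rho_Q\lambda^4(X+2GA-Gn_Q)\ge(1-\eta)(G+\zeta)\frac{M|Q|}N-o(1/N).$$

Sum over the squares and let $\eta\to0$ to obtain (9). Using only $X\ge0$, the same argument gives $\liminf NJ_N^*\ge GM|\Omega|$.

**Upper bound.** Put $K=\lfloor(k-8)/2\rfloor$. Let $R$ be the rectangle of Lemma 6, with width $R_1$, height $R_2$ and area $\mu$. Take the track of Lemma 5, now with $\delta$ of order $N^{-2/5}$. We refine stage 2 of each pass. It is enough to describe an outward pass, since the inward case is symmetric.

Use the coordinates $\Psi(x,y)=(1-x)v(y)+xu(y)$, $0\le x\le1$. Their coordinate lines are straight, and

$$\partial_x\Psi=\delta(1+\kappa(s)y)\nu(s)+O(\delta^2),\qquad\partial_y\Psi=\mathbf n(s)+O(\delta).\tag{13}$$

Start at the first height $y\ge y_0$ at which the total swept workload is a multiple of $M/N$. Set

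$$\lambda^2=\frac M{N\rho(v(y))},\qquad j=\Big\lfloor\frac{\|u(y)-v(y)\|}{\lambda R_1}\Big\rfloor.$$

Choose $y'$ so that the row $\Psi([0,1]\times[y,y'])$ has workload $j\mu M/N$. Divide the row by lines of constant $x$ into $j$ tiles of equal workload. Repeat from $y'$ as long as a whole row fits below $y_1$.

Since $\delta\sqrt N\to\infty$, we have $j\to\infty$ uniformly. By (13) and the uniform continuity of $\rho$, each tile has height $(1+o(1))\lambda R_2$, width $(1+o(1))\lambda R_1$ and angles $\pi/2+o(1)$. These estimates are uniform over all tiles.

Map $R$ onto a tile by the projective map that matches their corners. After scaling by $1/\lambda$ and an isometry, this map converges to the identity in $C^1(R)$. It preserves segments, so it carries the sweep of Lemma 6 to the tile. Sweep the tiles of each row in order of increasing $x$, using the bars

$$[a',u(y),\mathrm{SE},\ \dots,\ \mathrm{NW},v(y'),b].$$

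Here SE and NW are corners of the current tile, and the dots stand for the transported arc. These bars are simple, their left parts increase, and they have at most $2K+8\le k$ hinges.

Take the balanced partition on the refined track. Each tile contains exactly $\mu$ subregions. The workload pulled back to $R$ becomes uniform, so the cuts in $R$ occur at areas $1+o(1),\dots,\mu-1+o(1)$. The cost of a tile $T$ is thus at most

$$\frac MN|T|\Big(G+\frac CK+o(1)\Big).$$

The subregions outside the tiles lie in $O(1/\delta)$ sets of diameter $O(\delta)$, at the ends of the passes. Their total cost is $O(\delta^3)=O(N^{-6/5})$. Summation proves (10).

Finally, $J_N^*\le J_N^k$ for every $k$. Letting $k\to\infty$ in (10) gives $NJ_N^*\to GM|\Omega|$. Then (11) follows from (9) and (10), with Lemma 5 supplying the upper bound for $2\le k<10$. ∎

**Remark 2.** Since $J_N^k$ is nonincreasing in $k$, Theorem 3 shows that $J_N^{k(N)}/J_N^*\to1$ if and only if $k(N)\to\infty$. The construction behind (10) uses knowledge of $\rho$ and is an existence result. We do not claim a distributed law for it.

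**Remark 3.** The proofs of (8) and (9) use neither the convexity of the hole nor the form (1). They apply to any smooth annulus, and in particular to the radial bars of [4] on such regions. Both bounds also hold if the Euclidean distance in (2) is replaced by the shortest-path distance in $\Omega$, which is no smaller.

## IV. Case Study

Consider the annulus $1\le\|q\|\le2$ with $\rho=1$, so that $M=|\Omega|=3\pi$. For normal bars, the mean cost $J/M$ tends to the variance of $\|q\|$. The other entries below follow from Theorems 1–3.

| Partition | Best mean cost as $N\to\infty$ |
|---|---|
| Normal bars | tends to $13/162\approx0.0802$ |
| Straight bars | at least $7/162-o(1)\approx0.0432$ |
| One hinge | tends to $1/108\approx0.00926$ |
| $k\ge2$ hinges | $(1+\Theta(1/k))\,3\pi G/N$ |
| Unrestricted | $(1+o(1))\,3\pi G/N\approx1.51/N$ |

Thus one hinge improves on the normal bars of [5] by exactly $26/3$ in the limit, whereas two hinges improve on them by a factor of order $N$.

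The second hinge also helps at finite $N$. Take $N=1000$ and $100$ columns of angle $\delta=\pi/50$. Cut each column into ten equal areas by chords with endpoints at radii

$$r_j=\sqrt{(1+0.3j)\,\delta/\sin\delta},\qquad j=1,\dots,9.$$

These chords are the middle links of bars with two hinges. Every subregion fits in a rectangle with diagonal less than $0.17$, so $J/M<0.0073$. By (8), bars with one hinge cannot reach this value with any number of agents.

## V. Conclusion

This note measured the limits of bar partitions for quadratic coverage of an annulus swept by the normals of a convex hole. At constant density, reorienting straight bars gains asymptotically at most the sharp factor $9/4$. One hinge leaves a positive cost floor, and two hinges remove it. For fixed $k\ge2$, an asymptotic relative loss of order $1/k$ remains. The exact constant for each $k$ and a distributed law attaining (10) are left open.
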